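# How Much Repulsion Does It Take? Wide Repulsive Ensembles Are Bayesian Until They Are Biased

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep repulsive Langevin ensembles target the minimiser of an expected loss regularised by a Kullback–Leibler divergence and a maximum mean discrepancy (MMD). The MMD term is meant to make the ensemble more diverse than the Bayes posterior. We ask how large its weight must be before it changes anything, and what changes first. For wide networks with $L$ layers and $J$ parameters, we prove that no bounded rotation-invariant kernel has any asymptotic effect while the ratio of the two regularisation weights is $o(J^L)$. This threshold is sharp for even $L$ and for $L=3$, and correct to within a factor $J$ otherwise. For regression with the Gaussian kernel and the median heuristic, the first effect is a pure bias: the predictive mean underfits, while the limiting predictive covariance remains exactly that of the Bayes posterior. With one hidden layer, we obtain this transition in closed form.

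## 1 Introduction

An ensemble of neural networks expresses uncertainty through the disagreement of its members (Lakshminarayanan et al., 2017). A natural way to encourage disagreement is to let the members repel each other during training. Wild et al. (2023) gave this idea a variational foundation. They added a squared MMD to the objective that defines the Bayes posterior, and showed that the resulting Wasserstein gradient flow is realised by a **deep repulsive Langevin ensemble (DRLE)**. Under ergodicity conditions, a DRLE with infinitely many members and unlimited time samples from the unique minimiser $Q^*$ of that objective.

The measure $Q^*$ is known only implicitly. Much has since been proved about how quickly particle systems approach such minimisers (e.g. Kook et al., 2024; Ren and Wang, 2024; Wang and Chizat, 2026), but these results do not compare $Q^*$ with the Bayes posterior. In their experiments, Wild et al. saw no consistent benefit from repulsion, and attributed this to having fewer members than local minima. Others have argued that weight-space repulsion is ineffective because different weights can represent the same function (Wang et al., 2019; D'Angelo and Fortuin, 2021). We know of no quantitative answer to the underlying question: *even for a perfect sampler, how much repulsion is needed to change the predictions, and does the change make them more diverse?*

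We answer this for wide networks and a fixed data set. In this regime the Bayes posterior tends to a Gaussian process posterior (Hron et al., 2020), whereas mean-field variational inference can revert to the prior (Coker et al., 2022). We find that the required strength of repulsion is at least the number of parameters raised to the depth. When repulsion does begin to act, it moves the mean and leaves the covariance unchanged.

Two facts drive these results. First, rotation-invariant kernels in high dimension respond mainly to polynomials of low degree. This is familiar from kernel regression (Ghorbani et al., 2021) and two-sample testing (Yan and Zhang, 2023), and our use of it resembles the low-degree method (Kunisky et al., 2019). Second, for the networks we consider, a polynomial in the weights carries information about the predictions only if it has a term involving every layer. Its degree must therefore be at least the depth.

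Section 2 fixes the model and Section 3 states the results. The proofs are in Appendices A–F.

## 2 The repulsive posterior of a wide network

### 2.1 Two regularisers and their ratio

Let $P=\mathcal N(0,I_J)$ be the prior, and let $\kappa$ be a continuous positive semi-definite kernel on $\mathbb R^J$ with $\kappa(\theta,\theta)\le1$. Write $\|\cdot\|_\kappa$ for the norm of its reproducing kernel Hilbert space (RKHS), and $\mu_Q=\int\kappa(\cdot,\theta)\,dQ(\theta)$. Then $\operatorname{MMD}(Q,P)=\|\mu_Q-\mu_P\|_\kappa$, and the DRLE target is

$$
Q^*=\arg\min_Q\Big\{\int\ell\,dQ+\frac{\lambda_1}{2}\operatorname{MMD}(Q,P)^2+\lambda_2\operatorname{KL}(Q,P)\Big\}.
$$

For $\lambda_1=0$ the minimiser is the (generalised) Bayes posterior $\Pi\propto e^{-\ell/\lambda_2}P$. In general, $Q^*$ minimises

$$
\mathcal F(Q)=\operatorname{KL}(Q,\Pi)+\frac\beta2\operatorname{MMD}(Q,P)^2,\qquad\beta=\lambda_1/\lambda_2. \tag{1}
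$$

We call $\beta>0$ the **repulsion strength**. As in the DRLE algorithm, it scales both the repulsion between members and their attraction to the prior through $\mu_P$.

### 2.2 Networks and their Gaussian limit

Fix a depth $L\ge2$ and a non-constant Lipschitz activation $\sigma$. The network of width $m$ is

$$
g_1(x)=\sigma(W_1x+b_1),\qquad g_l(x)=\sigma\big(m^{-1/2}W_l\,g_{l-1}(x)+b_l\big),\qquad f_\theta(x)=m^{-1/2}\langle a,g_{L-1}(x)\rangle,
$$

where $2\le l\le L-1$. We also write $W_L=a^\top$. The vector $\theta\in\mathbb R^J$ collects all weights and biases, so $J\asymp m$ for $L=2$ and $J\asymp m^2$ for $L\ge3$.

Fix non-zero inputs $x_1,\dots,x_n\in\mathbb R^d$. The first $N$ are training inputs and the others are test inputs. We define the prediction vector $F=F_\theta\in\mathbb R^n$ in either of two settings.

**Odd networks (O).** The activation is odd, such as $\tanh$, there are no biases, and $F_i=f_\theta(x_i)$.

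**Centred networks (C).** The activation is unrestricted, so ReLU is included, and biases are allowed. The inputs have a common norm, and $F_i=f_\theta(x_i)-N^{-1}\sum_{j\le N}f_\theta(x_j)$. For squared loss and centred labels, this amounts to fitting the intercept by least squares.

We assume that $\ell(\theta)/\lambda_2=\Phi(F_\theta)$ for a fixed continuous $\Phi\ge0$ of at most quadratic growth. All limits are taken as $m\to\infty$. Both $\beta$ and $\kappa$ may depend on $m$.

Removing the activations and biases turns the network into the linear map $x\mapsto\langle z,x\rangle$, where

$$
z=m^{-(L-1)/2}(W_L\cdots W_1)^\top\in\mathbb R^d .
$$

Under the prior, $(F,z)$ converges in distribution to $\mathcal N(0,\Sigma)$, with

$$
\Sigma=\begin{pmatrix}K&M\\ M^\top&I_d\end{pmatrix}.
$$

Here $K$ is the usual Gaussian process kernel of the network (Neal, 1996; Lee et al., 2018). Before centring, row $i$ of $M$ is $c(x_i)x_i^\top$, where $c(x)$ is the product over the hidden layers of the limiting mean slope of $\sigma$. We call $MM^\top$ the **linear part** of $K$.

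## 3 Repulsion in the wide limit

### 3.1 Strength below $J^L$: The Bayes posterior

Wild et al. use the Gaussian kernel with a bandwidth chosen by the median heuristic. Since $|\theta-\theta'|^2/J\to2$ for independent prior draws, this means

$$
\kappa(\theta,\theta')=\exp\Big(-\frac{|\theta-\theta'|^2}{2s}\Big),\qquad J/s\to\alpha\in(0,\infty). \tag{2}
$$

For this kernel, the comparison $\mathcal F(Q^*)\le\mathcal F(\Pi)$ and Talagrand's transport inequality show that $\beta=o(J)$ has no effect. The true range is much larger, and it cannot be shortened by changing the bandwidth or the radial profile.

**Theorem 1.** *Assume (O) or (C), and let $\kappa(U\theta,U\theta')=\kappa(\theta,\theta')$ for all orthogonal $U$. If $\beta=o(J^L)$, then*

$$
\operatorname{KL}(Q^*,\Pi)+\operatorname{KL}(\Pi,Q^*)\longrightarrow0 .
$$

The theorem covers Gaussian, Matérn and inverse multiquadric kernels with arbitrary bandwidths. It concerns the law of all the weights, so by Pinsker's inequality no test applied to a draw can asymptotically distinguish $Q^*$ from $\Pi$.

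This obstruction differs from the two explanations recalled in the introduction. It is a property of the target, so additional members do not remove it. Its proof, in Appendix C, also makes no use of the permutation symmetry of hidden units.

### 3.2 Strength beyond $J^L$: Bias without diversity

We now take the kernel (2) and the squared loss

$$
\Phi(F)=\frac{|F_N-y|^2}{2\eta},\qquad y\in\mathbb R^N,\ \eta>0. \tag{3}
$$

From here on, a subscript $N$ restricts a vector or matrix to the training coordinates. For $v\in\mathbb R^d$, define

$$
\mu_v=-Mv+K_{\cdot N}(K_{NN}+\eta I)^{-1}(y+M_Nv),\qquad K^{\rm post}=K-K_{\cdot N}(K_{NN}+\eta I)^{-1}K_{N\cdot}.
$$

These are the posterior mean and covariance under the prior $\mathcal N(-Mv,K)$. In particular, the Bayesian predictions converge to $\mathcal N(\mu_0,K^{\rm post})$.

**Theorem 2.** *Assume (2) and (3). Let $\beta=o(J^{L+1})$ in setting (C), or $\beta=o(J^{L+2})$ in setting (O). There is a bounded deterministic sequence $v_m\in\mathbb R^d$ such that, along every subsequence with $v_m\to v$, the law of $F$ under $Q^*$ converges weakly to $\mathcal N(\mu_v,K^{\rm post})$.*

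Throughout this range, repulsion acts on predictions only as a change of the prior mean. Every limiting credible interval has exactly its Bayesian width.

The next result shows that the mean does move. Let

$$
\bar z=M_N^\top(K_{NN}+\eta I)^{-1}y
$$

be the limiting Bayes estimate of $z$. If $M_N\ne0$, then $\bar z\neq0$ for all $y$ outside a proper subspace. Put

$$
\gamma_L=\begin{cases}L,&L=2,3,\\[2pt] L+1-\dfrac1{2(L-2)},&L\ge5\text{ odd},\\[6pt] L+2-\dfrac1{L-2},&L\ge4\text{ even}.\end{cases}
$$

**Theorem 3.** *Assume the hypotheses of Theorem 2, and let $\bar z\ne0$.*

*(i) Suppose that $L$ is even or $L=3$, and that $\liminf\beta/J^L>0$. Then every limit in Theorem 2 satisfies*

$$
\langle y,(\mu_v)_N\rangle<\langle y,(\mu_0)_N\rangle. \tag{4}
$$

*(ii) Suppose either that $L=2$ and $e^{-\alpha}\beta/s^2\to\tau\in(0,\infty)$, or that $\beta/J^{\gamma_L}\to\infty$, in which case set $\tau=\infty$. Then (4) holds, and under $Q^*$,*

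$$
F\overset{\mathcal D}{\longrightarrow}\mathcal N\Big(K^\tau_{\cdot N}(K^\tau_{NN}+\eta I)^{-1}y,\ K^{\rm post}\Big),\qquad K^\tau=K-\frac{\tau}{1+\tau}MM^\top,
$$

*where $K^\infty=K-MM^\top$.*

Part (i) shows that the exponent in Theorem 1 is sharp for even depth and for $L=3$. For odd $L\ge5$, part (ii) places the threshold between $J^L$ and $J^{\gamma_L}=o(J^{L+1})$. Hence at every depth, and in both settings, there is a range of strengths in which the mean has changed and the covariance has not.

The limit in (ii) uses two different kernels. Its covariance comes from $K$, but its mean comes from a kernel whose linear part has been damped or deleted. For example, take a $\tanh$ network with one hidden layer and $J^2\ll\beta\ll J^4$. Its mean makes no use of the linear features, and its error bars do not widen to reflect this.

### 3.3 Strength beyond every power of $J$: The prior

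Sufficiently strong repulsion does increase the spread, and eventually erases the data.

**Theorem 4.** *Assume (O) or (C), and the kernel (2). If $\beta/J^k\to\infty$ for every $k$, then the law of $F$ under $Q^*$ converges weakly to $\mathcal N(0,K)$.*

## 4 Conclusion

For wide networks, the target of a repulsive ensemble agrees with the Bayes posterior until the repulsion strength is at least of order $J^L$. In regression with the median heuristic, its first departure is a bias. A kernel intended to add diversity at moderate strength must therefore break rotation invariance, as kernels defined on predictions do.

These results concern the exact target $Q^*$ for a fixed data set. They do not cover finite-ensemble effects, Monte Carlo approximation of $\mu_P$, or sample sizes that grow with the width. We have also not determined the exact threshold for odd $L\ge5$, or the strength at which the limiting covariance first changes.

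## References

- Chizat, L. (2022). Mean-field Langevin dynamics: Exponential convergence and annealing. *TMLR*.
- Coker, B., Bruinsma, W. P., Burt, D. R., Pan, W. and Doshi-Velez, F. (2022). Wide mean-field Bayesian neural networks ignore the data. *AISTATS*.
- D'Angelo, F. and Fortuin, V. (2021). Repulsive deep ensembles are Bayesian. *NeurIPS*.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- Hron, J., Bahri, Y., Novak, R., Pennington, J. and Sohl-Dickstein, J. (2020). Exact posterior distributions of wide Bayesian neural networks. arXiv preprint.
- Husain, H. and Knoblauch, J. (2022). Adversarial interpretation of Bayesian inference. *ALT*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kook, Y., Zhang, M. S., Chewi, S., Erdogdu, M. A. and Li, M. (2024). Sampling from the mean-field stationary distribution. arXiv:2402.07355.
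- Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv preprint.
- Lakshminarayanan, B., Pritzel, A. and Blundell, C. (2017). Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*.
- Lee, J., Bahri, Y., Novak, R., Schoenholz, S., Pennington, J. and Sohl-Dickstein, J. (2018). Deep neural networks as Gaussian processes. *ICLR*.
- Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.
- Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Nourdin, I. and Rosiński, J. (2014). Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Annals of Probability*.
- Ren, Z. and Wang, S. (2024). Size of chaos for Gibbs measures of mean field interacting diffusions. arXiv:2411.14236.
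- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Mathematical Journal*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, G. and Chizat, L. (2026). Local convergence of mean-field Langevin dynamics: From gradient flows to linearly monotone games. arXiv:2602.11999.
- Wang, Z., Ren, T., Zhu, J. and Zhang, B. (2019). Function space particle optimization for Bayesian neural networks. *ICLR*.
- Wild, V. D., Ghalebikesabi, S., Sejdinovic, D. and Knoblauch, J. (2023). A rigorous link between deep ensembles and (variational) Bayesian methods. *NeurIPS*. arXiv:2305.15027.
- Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: Interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*.

## A Bounds on the global minimiser

**Conventions.** Unmarked expectations and the norms $\|\cdot\|_p$ refer to $P$. We write $\bar u=u-\mathbb Eu$ for a function $u$ of $\theta$, and $u_-=\max(-u,0)$. The vector $\bar z$ keeps its meaning from Section 3.2. Constants $c,C>0$ do not depend on $m$, and bounds are claimed for all large $m$.

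We use three standard facts (Janson, 1997; Vershynin, 2018).

- **(G1)** On polynomials of degree at most $k$, the quantities $\|\cdot\|_p$, $0<p<\infty$, are equivalent with dimension-free constants. A tight sequence of such polynomials is bounded in $L^2$. Also, $\mathbb E|\nabla H|^2\le k\|H\|_2^2$.
- **(G2)** We have $\operatorname{Var}u\le\mathbb E|\nabla u|^2$, and a $C$-Lipschitz function is sub-Gaussian about its median with a constant depending only on $C$.
- **(G3)** The variables $\|W_l\|_{\rm op}/\sqrt m$ and $|b_l|/\sqrt m$ have bounded moments of all orders, and exceed $3$ with probability at most $e^{-cm}$.

Since $\sigma$ is Lipschitz, (G3) gives $\mathbb E|F|^2\le C$, and hence $\mathbb E\Phi(F)\le C$. By Jensen's inequality, $Z=\mathbb Ee^{-\Phi(F)}\in[c,1]$. Therefore

$$
\Lambda:=\frac{d\Pi}{dP}=\frac{e^{-\Phi(F)}}Z\le C,\qquad\Delta:=\operatorname{KL}(P,\Pi)\le C .
$$

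The next lemma is standard convex duality for entropy-regularised objectives (cf. Nitanda et al., 2022; Chizat, 2022; Husain and Knoblauch, 2022). What matters here is that its constants do not depend on $\beta$.

**Lemma 1.** *The minimiser $Q^*$ exists and is unique. With $h=\beta(\mu_{Q^*}-\mu_P)$ and $Z_h=\mathbb E_\Pi e^{-\bar h}$, we have $dQ^*/d\Pi=e^{-\bar h}/Z_h$. Moreover:*

*(a) $\operatorname{KL}(Q^*,\Pi)+\operatorname{KL}(\Pi,Q^*)+\|h\|_\kappa^2/\beta=\mathbb E_\Pi\bar h$. In particular, $\mathcal F(Q^*)\le\mathbb E_\Pi\bar h$.*

*(b) $\|h\|_\kappa^2\le\beta\Delta$, $\ |h|\le2\beta$, $\ e^{-\Delta}\le Z_h\le1$ and $\|\bar h\|_1\le C$. The densities $dQ^*/dP$ are uniformly integrable over $m$.*

*(c) For every $u$ in the RKHS,*

$$
\mathcal F(Q^*)\ge\mathcal D(u):=-\log\mathbb E_\Pi e^{-\bar u}-\frac{\|u\|_\kappa^2}{2\beta},
$$

*with equality at $u=h$.*

*Proof.* The map $\operatorname{KL}(\cdot,\Pi)$ is strictly convex with weakly compact sublevel sets, and the MMD term is convex and weakly continuous. This gives existence and uniqueness.

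For $Q_t=(1-t)Q^*+tQ$, convexity of the KL divergence gives

$$
0\le\mathcal F(Q_t)-\mathcal F(Q^*)\le t\big[\operatorname{KL}(Q,\Pi)+\mathbb E_Qh-\operatorname{KL}(Q^*,\Pi)-\mathbb E_{Q^*}h\big]+O(t^2).
$$

So $Q^*$ minimises $\operatorname{KL}(Q,\Pi)+\mathbb E_Qh$, and the Gibbs variational principle yields its density.

Since $\mathbb E_{Q^*}\bar h=\beta\operatorname{MMD}(Q^*,P)^2=\|h\|_\kappa^2/\beta$, we have

$$
\operatorname{KL}(Q^*,\Pi)=-\frac{\|h\|_\kappa^2}\beta-\log Z_h,\qquad\operatorname{KL}(\Pi,Q^*)=\mathbb E_\Pi\bar h+\log Z_h,\qquad\operatorname{KL}(P,Q^*)=\Delta+\log Z_h .
$$

Adding the first two identities gives (a). Non-negativity of the first and third gives the bounds on $Z_h$ and $\|h\|_\kappa$. The bound on $|h|$ follows from $|\kappa|\le1$.

Let $q=dQ^*/dP$. Then $-\bar h=\log q+\Phi(F)+\log Z+\log Z_h\le q+\Phi(F)$. As $\mathbb E\bar h=0$, it follows that $\|\bar h\|_1=2\mathbb E\bar h_-\le C$. Uniform integrability follows from $\mathbb E[q\log q]\le\Delta+\log\sup\Lambda\le C$.

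For (c), add the inequalities

$$
\frac\beta2\operatorname{MMD}(Q^*,P)^2\ge\mathbb E_{Q^*}\bar u-\frac{\|u\|_\kappa^2}{2\beta},\qquad\operatorname{KL}(Q^*,\Pi)\ge-\mathbb E_{Q^*}\bar u-\log\mathbb E_\Pi e^{-\bar u}.
$$

Both are equalities at $u=h$. ∎

## B Polynomials that are independent of the predictions

Write $G=(F,z)=\Psi^\top a$. The matrix $\Psi\in\mathbb R^{m\times(n+d)}$ does not depend on $a$. For $l<L$, let $\Psi^{(l)}$ be the same matrix computed after replacing $W_l$ by an independent copy.

**Lemma 2.** *All moments of $\|\Psi\|$ are bounded, and the following hold.*

*(a) $\Psi^\top\Psi$ converges in probability to a deterministic matrix $\Sigma$ of the form in Section 2.2.*

*(b) $\Psi^\top\Psi^{(l)}\to0$ in $L^2$ for every $l<L$.*

*(c) If $t_m\to1$ in probability, where $t_m$ may depend on $\theta$, then $F_{t_m\theta}-F_\theta\to0$ in probability.*

*Proof.* The moment bounds follow from (G3).

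Let $A_1=W_1$ and $A_j=m^{-1/2}W_jA_{j-1}$, so that $z=m^{-1/2}A_{L-1}^\top a$. At hidden layer $j$, collect the vectors $g_j(x_i)$ and the columns of $A_j$, for both the original and the resampled network. Given the earlier layers, the $m$ rows of this collection are i.i.d. Each row arises by applying $\sigma$ or the identity to the coordinates of a centred Gaussian vector. The covariance of that vector is an affine function of the preceding layer's Gram matrix, normalised by $m$.

By Chebyshev's inequality and induction, all normalised Gram matrices converge in probability to deterministic limits, which obey the same recursion. This proves (a). The form of $M$ follows from Gaussian integration by parts in each layer.

For (b), we follow the limiting inner products between the two networks from layer $l$ onwards.

In setting (O), the two networks have independent Gaussian pre-activations at layer $l$. Both $\sigma$ and the identity are odd, so all cross inner products vanish. The limiting pre-activations of the next layer are then independent as well, and the argument repeats.

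In setting (C), all inputs have the same limiting pre-activation variance in each layer. At layer $l$, the covariance between pre-activations of the two networks comes only from the shared bias, so it is the same for all pairs of inputs. The cross inner products of the activations are therefore all equal, and this property passes to the next layer. The columns of $A_j$ in either network remain centred, Gaussian and uncorrelated with all pre-activations and linear features of the other network. Their cross inner products thus vanish. Finally, centring removes the constant block.

In both settings, the moment bounds upgrade convergence in probability to convergence in $L^2$.

For (c), the map $t\mapsto t\Psi(t\theta)$ is Lipschitz on $[0,2]$. Its Lipschitz constant has bounded moments by (G3), and the map is independent of $a$. Hence $\mathbb E|\partial_tF_{t\theta}|\le C$ for almost every $t$. Integration gives $\mathbb E\sup_{|t-1|\le\delta}|F_{t\theta}-F_\theta|\le C\delta$ for $\delta\le1$. ∎

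**Definition.** A sequence of polynomials $H=H_m$ in $\theta$ is **bounded** if its degrees and $L^2$ norms are bounded. It is **inert** if, in addition, $\Psi^\top\nabla_aH\to0$ in probability.

Asymptotically orthogonal gradients are a known route to asymptotic independence on Gaussian space (cf. Nourdin and Rosiński, 2014). We need the following version.

**Lemma 3.** *Sums and products of inert sequences are inert. A bounded sequence that does not depend on one of $W_1,\dots,W_L$ is inert. If $H$ is inert, then in every subsequential limit in distribution of $(G,H)$, the first component has law $\mathcal N(0,\Sigma)$ and is independent of the second. In particular,*

$$
\mathbb E_\Pi H-\mathbb EH\to0,\qquad\mathbb E[zH]\to0. \tag{5}
$$

*Proof.* The first claim follows from (G1) and the product rule.

Suppose that $H$ does not depend on $W_l$. If $l=L$, then $\nabla_aH=0$. Otherwise, let $\psi$ be a column of $\Psi$, and let $\mathbb E_l$ integrate over $W_l$ only. Then

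$$
\mathbb E_l\langle\psi,\nabla_aH\rangle^2\le\|\mathbb E_l\psi\psi^\top\|_{\rm HS}\,|\nabla_aH|^2,\qquad\mathbb E\|\mathbb E_l\psi\psi^\top\|_{\rm HS}^2=\mathbb E\langle\psi,\psi^{(l)}\rangle^2\to0,
$$

by Lemma 2(b). Since $|\nabla_aH|$ is tight, $H$ is inert.

Now let $H$ be inert. Fix $u\in\mathbb R^{n+d}$ and $u_0\in\mathbb R$, and put

$$
\psi=\Psi u,\qquad\chi(t)=\mathbb E_a\exp\big(it\langle a,\psi\rangle+iu_0H\big).
$$

Gaussian integration by parts gives $|\chi'(t)+t|\psi|^2\chi(t)|\le|u_0|\,\mathbb E_a|\langle\psi,\nabla_aH\rangle|$. Consequently,

$$
\big|\chi(1)-e^{-|\psi|^2/2}\chi(0)\big|\le|u_0|\,\mathbb E_a|\langle\psi,\nabla_aH\rangle| .
$$

The inner product on the right tends to zero in probability and is bounded in $L^{3/2}$. It therefore tends to zero in $L^1$. Since $|\psi|^2\to u^\top\Sigma u$, the joint characteristic function of $(G,H)$ factorises in the limit. Uniform integrability gives (5). ∎

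Let $\mathcal S$ be the group generated by the permutations of the units in each hidden layer. In setting (O), include also the sign changes $(W_l,W_{l+1})\mapsto(-W_l,-W_{l+1})$. This group acts orthogonally on $\theta$ and preserves $F$ and $z$.

**Lemma 4.** *Let $H$ be a bounded sequence.*

*(a) If $\deg H<L$, then $H$ is inert.*

*(b) Suppose that $H$ is $\mathcal S$-invariant, with $\deg H\le L$ in setting (C) or $\deg H\le L+1$ in setting (O). Then $H-\langle\mathbb E[Hz],z\rangle$ is inert.*

*Proof.* Expand $H$ in Hermite polynomials, and group the terms by their degrees $(k_1,\dots,k_L)$ in $W_1,\dots,W_L$. This gives a bounded number of orthogonal components, each of which is a bounded sequence. A component with some $k_l=0$ is inert by Lemma 3. This proves (a).

In (b), every component is invariant. We claim that the only component involving all layers is multilinear in $W_1,\dots,W_L$ and free of biases. In setting (C), this follows from the degree bound. In setting (O), the sign changes force all $k_l$ to have the same parity. Positive even degrees sum to at least $2L>L+1$, and odd degrees other than $(1,\dots,1)$ sum to at least $L+2$.

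The multilinear forms are isometric to $\mathbb R^d\otimes(\mathbb R^{m\times m})^{\otimes(L-1)}$ through

$$
v\otimes B_1\otimes\dots\otimes B_{L-1}\longmapsto W_LB_{L-1}W_{L-1}\cdots B_1W_1v .
$$

Permutations of hidden layer $l$ act on $B_l$ by conjugation. The invariant tensors are therefore spanned by those with each $B_l$ equal to $I/\sqrt m$ or $\mathbf 1\mathbf 1^\top/m$. These two matrices have unit norm and inner product $m^{-1/2}$, so the coefficients of our component in this spanning set are bounded.

A term with some $B_l=\mathbf 1\mathbf 1^\top/m$ is a product of two bounded sequences, each of which omits a layer. It is therefore inert. The remaining term is $\langle v,z\rangle$ with $v$ bounded. Since $\mathbb E[zz^\top]=I_d$, (5) gives $v=\mathbb E[Hz]+o(1)$. A vanishing multiple of a coordinate of $z$ is inert, which completes the proof. ∎

## C Asymptotic behaviour for rotation-invariant kernels

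*Proof of Theorem 1.* By Lemma 1(a), it suffices to show that $\mathbb E[(\Lambda-1)\bar h]\to0$. Write $\theta=R\vartheta$, where $R=|\theta|$ and $\vartheta$ is an independent uniform point on the unit sphere.

**Step 1: High degrees.** Fix $R$. By the theorem of Schoenberg (1942),

$$
\kappa(R\vartheta,R\vartheta')=\sum_{j\ge0}\kappa_j(R)\sum_{i=1}^{D_j}Y_{ji}(\vartheta)Y_{ji}(\vartheta'),\qquad\kappa_j(R)\ge0,\quad\sum_j\kappa_j(R)D_j\le1,
$$

where the $Y_{ji}$ are orthonormal spherical harmonics of degree $j$. The multiplicities $D_j$ increase with $j$, and $D_L\sim J^L/L!$. Thus $\kappa_j(R)\le1/D_L$ for all $j\ge L$.

Decompose $\bar h(R\vartheta)=u_R(\vartheta)+e_R(\vartheta)$ into harmonics of degree less than $L$ and at least $L$. Restricting $h$ to the sphere does not increase its RKHS norm. Hence

$$
\sup_R\mathbb E_\vartheta e_R^2\le\frac{\|h\|_\kappa^2}{D_L}\le\frac{\beta\Delta}{D_L}\to0. \tag{6}
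$$

**Step 2: Low degrees.** Let $I_m=\{R:|R^2/J-1|\le J^{-1/4}\}$, and put

$$
\delta_m=\sup\big\{|\mathbb E_\vartheta[(\Lambda(R\vartheta)-1)u(\vartheta)]|:\ R\in I_m,\ \deg u<L,\ \mathbb E_\vartheta|u|\le1\big\}.
$$

We claim that $\delta_m\to0$. Take any admissible sequences $R_m$ and $u$. Write $u=\sum_{j<L}Y_j$, with $Y_j$ a homogeneous harmonic polynomial of degree $j$, and realise $\vartheta=\xi/|\xi|$ with $\xi\sim P$.

We have $Y_j(\xi/\sqrt J)=(|\xi|/\sqrt J)^jY_j(\vartheta)$. The two factors are independent, and the first tends to $1$ in every $L^p$. So (G1) gives $\|Y_j(\vartheta)\|_4\le C\|Y_j(\vartheta)\|_2$. By orthogonality, $\|u\|_4\le C\|u\|_2$, and Hölder's inequality then yields $\|u\|_2\le C\|u\|_1\le C$.

It follows that $H(\xi)=\sum_jY_j(\xi/\sqrt J)$ is a bounded sequence with $H(\xi)-u(\vartheta)\to0$ in $L^2$. By Lemma 4(a), it is inert. Moreover, $\Lambda(R_m\vartheta)-\Lambda(\xi)\to0$ in $L^2$, by Lemma 2(c), the continuity of $\Phi$ and the bound on $\Lambda$. Therefore

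$$
\mathbb E_\vartheta[(\Lambda(R_m\vartheta)-1)u(\vartheta)]=\mathbb E_\Pi H-\mathbb EH+o(1)\to0
$$

by (5), which proves the claim.

**Step 3: Integration over the radius.** For $R\in I_m$ we use the two preceding steps. For other radii we use $|\bar h|\le4\beta$ and $P(R\notin I_m)\le2e^{-c\sqrt J}$. This gives

$$
|\mathbb E[(\Lambda-1)\bar h]|\le\delta_m\|\bar h\|_1+(C+\delta_m)\sqrt{\beta\Delta/D_L}+C\beta e^{-c\sqrt J}.
$$

The right side tends to zero by Lemma 1(b) and (6). ∎

## D Asymptotic distribution of the predictions

**The Gaussian RKHS.** Define $r\in(0,1)$ by $r/(1-r^2)=1/s$, so that $r\sim1/s\sim\alpha/J$. Put

$$
\omega(\theta)=(1-r^2)^{J/4}\exp\Big(-\frac{r|\theta|^2}{2(1+r)}\Big).
$$

Mehler's formula states that $\kappa(\theta,\theta')=\omega(\theta)\omega(\theta')\sum_\nu r^{|\nu|}\mathsf H_\nu(\theta)\mathsf H_\nu(\theta')$, where the $\mathsf H_\nu$ are the orthonormal Hermite polynomials of $P$. The RKHS therefore consists of the functions $\omega g$ for which

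$$
\|\omega g\|_\kappa^2=\sum_{j\ge0}r^{-j}\|g^{[j]}\|_2^2<\infty, \tag{7}
$$

where $g^{[j]}$ is the Hermite component of degree $j$.

Let $\rho=(|\theta|^2-J)/\sqrt J$. It is a sum of bounded sequences, one for each weight matrix or bias vector, so it is inert. It converges to $\mathcal N(0,2)$ with all moments, and $\mathbb Ee^{|\rho|}\le C$.

With $\omega_0=e^{-\alpha/2}$, we have $\omega=(\omega_0+o(1))e^{-c_m\rho}$, where the prefactor is deterministic and $c_m=O(J^{-1/2})$. In particular, $0<\omega\le1$, and $\omega^{\pm1}\to\omega_0^{\pm1}$ in every $L^p$ with $p<\infty$.

**Lemma 5.** *Under the hypotheses of Theorem 2, there are a bounded sequence $v_m\in\mathbb R^d$ and a centred inert sequence $H$ such that*

$$
\|\bar h-\langle v_m,z\rangle-H\|_2\to0,\qquad|v_m|^2\le\omega_0^2\,r^L\|h\|_\kappa^2 .
$$

*Proof.* Let $k=L$ in setting (C) and $k=L+1$ in setting (O), so that $\beta=o(J^{k+1})$. Write $h=\omega g$ and $g^\le=\sum_{j\le k}g^{[j]}$. By (7) and Lemma 1(b),

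$$
\|h-\omega g^\le\|_2^2\le r^{k+1}\beta\Delta\to0,\qquad\|g^\le\|_2^2\le\beta\Delta=o(J^{k+1}). \tag{8}
$$

Let $\mathcal R$ denote averaging over all orthogonal transformations of $\theta$. It is a contraction on $L^p$ for $p\ge1$, and it commutes with multiplication by $\omega$.

*The non-radial part.* Put $p=\omega_0(g^\le-\mathcal Rg^\le)$. By (8), $\|\omega p\|_1\le2\|\bar h\|_1+o(1)\le C$. The Cauchy–Schwarz inequality gives

$$
(\mathbb E|p|^{1/2})^2\le\mathbb E[\omega|p|]\;\mathbb E[\omega^{-1}]\le C.
$$

By (G1), $p$ is a bounded sequence. It follows that $h-\mathcal Rh-p\to0$ in $L^2$.

The objective (1) is $\mathcal S$-invariant, so its unique minimiser is too. Hence $h$, $g$ and $p$ are invariant. By Lemma 4(b), $p-\langle v_m,z\rangle$ is inert for the bounded sequence $v_m=\mathbb E[pz]$.

The coordinates of $z$ are orthonormal, lie in the Hermite space of degree $L$, and are orthogonal to radial functions. So $v_m=\omega_0\mathbb E[g^{[L]}z]$, and (7) gives the stated bound on $|v_m|$.

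*The radial part.* The function $\mathcal Rg^\le$ is a polynomial in $\rho$. By (8) and (G1), its $L^4$ norm is $o(J^{(k+1)/2})$. Replacing $e^{-c_m\rho}$ by its Taylor polynomial of order $k$ changes $\omega$ by $O(J^{-(k+1)/2})$ in $L^4$. Hence

$$
\|\mathcal Rh-\mathbb Eh-u(\rho)\|_2\to0
$$

for a sequence of univariate polynomials $u$ of degree at most $2k$. Since $\|u(\rho)\|_1\le\|\bar h\|_1+o(1)$ and $\rho$ has a non-degenerate Gaussian limit, the coefficients of $u$ are bounded. Thus $u(\rho)$ is inert.

Adding the two parts gives the decomposition. The mean of its inert term tends to zero, and we subtract it. ∎

*Proof of Theorem 2.* Let $v_m\to v$ along a subsequence. From any further subsequence, extract one along which $Z_h$ converges and $(G,H)$ converges in distribution to some $(G_\infty,H_\infty)$. By Lemma 3, $G_\infty=(F_\infty,z_\infty)$ has law $\mathcal N(0,\Sigma)$ and is independent of $H_\infty$. Also, $\mathbb EH_\infty=0$.

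By Lemma 5, the density $dQ^*/dP=e^{-\Phi(F)-\bar h}/(ZZ_h)$ converges in distribution jointly with $G$. It is uniformly integrable by Lemma 1(b). For bounded continuous $\varphi$, therefore,

$$
\mathbb E_{Q^*}\varphi(G)\to\frac{\mathbb Ee^{-H_\infty}}{\lim ZZ_h}\;\mathbb E\big[\varphi(G_\infty)\,e^{-\Phi(F_\infty)-\langle v,z_\infty\rangle}\big]. \tag{9}
$$

Taking $\varphi=1$ identifies the prefactor. So the law of $G$ converges to

$$
\nu_v\propto e^{-\Phi(F)-\langle v,z\rangle}\,\mathcal N(0,\Sigma).
$$

The linear tilt shifts the mean of $\mathcal N(0,\Sigma)$ to $(-Mv,-v)$ and preserves its covariance. For the loss (3), Gaussian conditioning now shows that $F$ has law $\mathcal N(\mu_v,K^{\rm post})$ under $\nu_v$. ∎

## E The size of the bias

We obtain lower bounds on $\mathcal F(Q^*)$ from Lemma 1(c). The natural test function is a multiple of $\omega\langle w,z\rangle$. For $L\ge3$, however, $\langle w,z\rangle$ has no exponential moments, so we first add a polynomial that controls its lower tail.

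**Lemma 6.** *Fix a unit vector $w\in\mathbb R^d$.*

*(a) If $L$ is even or $L=3$, there is a bounded sequence $T$ such that $T-\langle w,z\rangle$ is inert, $\|\omega T\|_\kappa^2\le CJ^L$ and $\mathbb Ee^{2T_-}\le C$.*

*(b) Under the hypotheses of Theorem 3(ii), there is a bounded sequence $T$ such that $\|T-\langle w,z\rangle\|_2\to0$, $\ \|\omega T\|_\kappa^2/(\beta\omega_0^2)\to1/\tau$ and $\limsup_m\mathbb Ee^{tT_-}<\infty$ for every $t>0$.*

*Proof.* **Depth three.** Put $\xi_1=|W_1w|^2/m$, $\xi_2=|a|^2/m$ and $V=(\xi_1-1)^2+(\xi_2-1)^2$. The polynomial $V$ has degree four, omits $W_2$, and satisfies $\|V\|_2=O(1/m)$. By (7), $\|\omega V\|_\kappa^2=O(J^4/m^2)=O(J^3)$.

Given $W_1$ and $a$, the variable $\langle w,z\rangle$ is centred Gaussian with variance $\xi_1\xi_2\le V+2$. So $T=\langle w,z\rangle+k_mV$ satisfies

$$
\mathbb Ee^{-tT}\le e^{t^2}\qquad\text{for }0\le t\le2k_m.
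$$

For (a), take $k_m=1$. For (b), let $k_m\to\infty$ so slowly that $k_m=o(m)$ and $k_m^2J^3=o(\beta)$.

**Other depths.** Let $\mathcal A$ be the symmetric block-tridiagonal operator on $(\mathbb R^m)^{L-1}$ with zero diagonal blocks and subdiagonal blocks $W_2/\sqrt m,\dots,W_{L-1}/\sqrt m$. Put $\mathbf p=(W_1w,0,\dots,0)$ and $\mathbf q=(0,\dots,0,a)$. With the convention $\mathcal A^0=I$,

$$
\langle w,z\rangle=m^{-1/2}\langle\mathbf q,\mathcal A^{L-2}\mathbf p\rangle .
$$

For even $j$ and $\varepsilon\in[0,1]$, define

$$
V_j=m^{-1/2}\big(\langle\mathbf p,\mathcal A^j\mathbf p\rangle+\langle\mathbf q,\mathcal A^j\mathbf q\rangle\big),\qquad T=\langle w,z\rangle+\varepsilon(V_j-\mathbb EV_j).
$$

Let $B=\max\{1,\ |\mathbf p|/\sqrt m,\ |\mathbf q|/\sqrt m,\ \|\mathcal A\|_{\rm op}\}$. Differentiating the products shows that the gradients of $\langle w,z\rangle$ and of both summands of $V_j$ have norm at most $CB^{L+j}$.

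By (G2) and (G3), these functions have bounded variances, and $\mathbb EV_j=O(\sqrt m)$. One summand of $V_j$ omits $W_L$ and the other omits $W_1$, so $V_j-\mathbb EV_j$ is inert. By (7),

$$
\|\omega T\|_\kappa\le r^{-L/2}+C\varepsilon\,r^{-(j+2)/2}. \tag{10}
$$

Suppose that

$$
|\lambda|^{L-2}\le\varepsilon\lambda^j+k_m\quad\text{for all }\lambda\in\mathbb R,\qquad k_m=o(\sqrt m). \tag{11}
$$

We show that $T_-$ then has bounded exponential moments of every order. The spectral theorem gives

$$
2|\langle\mathbf q,\mathcal A^{L-2}\mathbf p\rangle|\le\langle\mathbf p,|\mathcal A|^{L-2}\mathbf p\rangle+\langle\mathbf q,|\mathcal A|^{L-2}\mathbf q\rangle.
$$

Together with (11), this implies

$$
T_-\le m^{-1/2}k_m(|\mathbf p|^2+|\mathbf q|^2)+C\sqrt m .
$$

Since $|\mathbf p|^2+|\mathbf q|^2\sim\chi^2_{2m}$, we get $\mathbb Ee^{2tT_-}=e^{o(m)}$. By (G3), $P(B>7)\le e^{-cm}$. The Cauchy–Schwarz inequality now gives $\mathbb E[e^{tT_-};B>7]\to0$.

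On the convex set $\{B\le7\}$, the function $T$ is $C$-Lipschitz. Extend it to a $C$-Lipschitz function on $\mathbb R^J$. The extension has a bounded median because $T$ is tight. So (G2) gives $\mathbb E[e^{tT_-};B\le7]\le C_t$.

It remains to choose the parameters. Each row of the following table satisfies the inequality in (11).

| Case | $j$ | $\varepsilon$ | $k_m$ |
|---|---|---|---|
| (a), $L$ even | $L-2$ | $1$ | $0$ |
| (b), $L=2$ | $0$ | $0$ | $1$ |
| (b), $L\ge5$ odd | $L-1$ | $t_m\,m^{-1/(2(L-2))}$ | $\varepsilon^{-(L-2)}$ |
| (b), $L\ge4$ even | $L$ | $t_m\,m^{-1/(L-2)}$ | $\varepsilon^{-(L-2)/2}$ |

In the first row, (10) gives $\|\omega T\|_\kappa^2\le CJ^L$. In the second, $\|\omega T\|_\kappa^2=r^{-2}$ and $\beta\omega_0^2r^2\to\tau$.

In the last two rows, let $t_m\to\infty$, so that $k_m=o(\sqrt m)$. Since $J\asymp m^2$, the bound (10) gives $\|\omega T\|_\kappa^2=O(t_m^2J^{\gamma_L})$. If $t_m$ grows slowly enough, this is $o(\beta)$ and $\varepsilon\to0$. ∎

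*Proof of Theorem 3.* We work along a subsequence as in (9). Since $\mathbb E_\Pi z\to\bar z$, Lemmas 1(a), 3 and 5 give

$$
\limsup\mathcal F(Q^*)\le\lim\mathbb E_\Pi\bar h=\langle v,\bar z\rangle .
$$

The definition of $\mu_v$ gives $\langle y,(\mu_v-\mu_0)_N\rangle=-\eta\langle v,\bar z\rangle$. So (4) holds whenever $\liminf\mathcal F(Q^*)>0$.

**Part (i).** Take $T$ from Lemma 6(a) with $w=\bar z/|\bar z|$, and put $U=\omega T-\mathbb E[\omega T]$. By (5), $\mathbb E_\Pi U\to\omega_0|\bar z|$. For $t\in[0,1]$,

$$
e^{-tU}\le1-tU+\tfrac12t^2U^2e^{U_-}.
$$

Since $U_-\le T_-+C$, the Cauchy–Schwarz inequality gives $\mathbb E_\Pi[U^2e^{U_-}]\le C$. Hence

$$
\mathcal F(Q^*)\ge\mathcal D(t\omega T)\ge t\big(\omega_0|\bar z|+o(1)\big)-Ct^2\big(1+J^L/\beta\big).
$$

For a small fixed $t>0$, the right side is bounded away from zero.

**Part (ii).** Define

$$
\Gamma(u)=-\log\mathbb E_{\nu_0}e^{-\langle u,z\rangle}-\frac{|u|^2}{2\tau},\qquad u\in\mathbb R^d .
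$$

Under $\nu_0$, the vector $z$ is a non-degenerate Gaussian with mean $\bar z\ne0$. So $\Gamma$ is a strictly concave quadratic with a positive maximum.

For a unit vector $w$ and $t>0$, take $T$ from Lemma 6(b). The function $t\omega T/\omega_0$ differs from $t\langle w,z\rangle$ by $o(1)$ in $L^2$. Its negative exponential is at most $e^{tT_-/\omega_0}$, and so is uniformly integrable. Thus $\mathcal D(t\omega T/\omega_0)\to\Gamma(tw)$, and

$$
\liminf\mathcal F(Q^*)\ge\max\Gamma>0 .
$$

For the reverse bound, take $\varphi=1$ in (9) and apply Jensen's inequality to $H_\infty$. This gives

$$
\lim Z_h=\mathbb Ee^{-H_\infty}\;\mathbb E_{\nu_0}e^{-\langle v,z\rangle}\ge\mathbb E_{\nu_0}e^{-\langle v,z\rangle}.
$$

Lemma 5 gives $\liminf\|h\|_\kappa^2/\beta\ge|v|^2/\tau$. Since $\mathcal F(Q^*)=\mathcal D(h)$, we obtain $\limsup\mathcal F(Q^*)\le\Gamma(v)$. Therefore $v$ is the unique maximiser of $\Gamma$, and the whole sequence $v_m$ converges to it.

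The first-order condition is $\mathbb E_{\nu_v}z=v/\tau$. Put $\zeta=(K_{NN}+\eta I)^{-1}(y+M_Nv)$. Gaussian conditioning gives $\mathbb E_{\nu_v}z=-v+M_N^\top\zeta$, so

$$
v=\frac\tau{1+\tau}M_N^\top\zeta.
$$

Substituting this into the definitions of $\zeta$ and $\mu_v$ yields $(K^\tau_{NN}+\eta I)\zeta=y$ and $\mu_v=K^\tau_{\cdot N}\zeta$. The matrix $K^\tau_{NN}+\eta I$ is invertible because $K\succeq MM^\top$. ∎

## F Asymptotic behaviour for superpolynomial repulsion

*Proof of Theorem 4.* Fix $\varepsilon>0$. We build a second network with the same parameters and with polynomial activations $\sigma_1,\dots,\sigma_{L-1}$. The induction in Lemma 2(a) applies jointly to the two networks.

Choose the $\sigma_l$ in order, so that $\sigma_l$ is within $\varepsilon$ of $\sigma$ in $L^2$ under each of the $n$ limiting pre-activation laws in layer $l$ of the new network. This is possible because polynomials are dense in $L^2$ of a finite Gaussian mixture.

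Let $\tilde F$ be the prediction vector of the new network. Under $P$, the pair $(F,\tilde F)$ converges in distribution to a centred Gaussian pair $(F_\infty,\tilde F_\infty)$. Since $\sigma$ is Lipschitz, induction over the layers gives

$$
\mathbb E|F_\infty-\tilde F_\infty|^2\le C\varepsilon^2,
$$

with $C$ independent of $\varepsilon$.

By (G1), $p(\tilde F)$ is a bounded sequence for every fixed polynomial $p$. If its degree in $\theta$ is at most $k$, then (7) and Lemma 1(b) give

$$
\big|\mathbb E_{Q^*}[\omega\,p(\tilde F)]-\mathbb E[\omega\,p(\tilde F)]\big|\le\|\omega\,p(\tilde F)\|_\kappa\operatorname{MMD}(Q^*,P)\le C_{p,\varepsilon}\,J^{k/2}\beta^{-1/2}\to0 .
$$

So all moments of $\tilde F$ under the finite measure $(\omega/\omega_0)Q^*$ converge to those of $\tilde F_\infty$. Gaussian laws are determined by their moments, so this implies weak convergence. Uniform integrability of $dQ^*/dP$ gives $\mathbb E_{Q^*}|\omega-\omega_0|\to0$. Hence $\tilde F$ converges in distribution to $\tilde F_\infty$ under $Q^*$ itself.

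Finally, $\limsup_mP(|F-\tilde F|\ge\sqrt\varepsilon)\le C\varepsilon$. By uniform integrability again, $\limsup_mQ^*(|F-\tilde F|\ge\sqrt\varepsilon)$ tends to zero with $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
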